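# On logistic quasi-likelihood inference for time series whose innovations have no mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic quasi-maximum likelihood estimator (LQMLE) of Wang, Qiao, Li and Tong (2025) is identified by a normalization of the innovation $\eta$ that exists only if $\mathbb E|\eta|<\infty$. We determine what the estimator does when $\eta$ is continuous and symmetric, $\mathbb E|\eta|=\infty$, and the overall scale is left free. Our models are stationary and ergodic, with a linear conditional location, a separately parametrized volatility, bounded volatility ratios and bounded standardized regressors. The fitted scale diverges, but the location estimator can remain consistent. We give a necessary and sufficient condition for this, with critical moment order $2-\sqrt2$. Under an additional uniqueness condition, we obtain mixed normal limits for regularly varying tails. We also characterize when the Wald and Lagrange multiplier statistics built from the location block are asymptotically chi-squared. There the critical moment order is $2/3$. The uniqueness condition is proved for DAR$(p,q)$ models with $q\ge p$, an innovation density and a compact convex set of positive volatility ratios.

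## 1 Introduction

Many time series models specify a conditional location and a conditional scale. This article considers those of the form
$$y_t=\beta^{\top}X_t+c\,\sigma_t(\gamma)\,\eta_t,\qquad t\in\mathbb Z. \tag{1}$$
Here $X_t\in\mathbb R^d$ and $\sigma_t(\gamma)>0$ are measurable functions of finitely many lags of $y_t$. The parameter $c>0$ is an overall scale, and $\gamma$ describes the shape of the volatility. The double autoregressive (DAR) model is the main example.

Following Wooldridge (2020), Wang et al. (2025) fit a class of models containing (1) by a logistic quasi-likelihood. As for other non-Gaussian quasi-likelihoods (Berkes and Horváth, 2004), the scale must be fixed by a moment condition. Theirs is
$$\psi(\eta_t)=\mathbb E[\eta_t\{2F(\eta_t)-1\}]=1,\qquad F(x)=1/(1+e^{-x}).$$
They prove consistency under this condition, and asymptotic normality and chi-squared limits for tests when also $\mathbb E\eta_t^2<\infty$.

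If $\mathbb E|\eta_t|=\infty$, then $\psi(\eta_t/c)=\infty$ for every $c$, and the quasi-likelihood has no population maximizer. It can nevertheless be maximized in a sample, and its location score is bounded. Does the maximizer still estimate $\beta$, and can its standard errors be trusted?

The heavy-tailed limit theory of Hall and Yao (2003) and Mikosch and Straumann (2006) for the Gaussian QMLE keeps the identifying moment finite. Infinite-mean innovations have been handled by changing the estimator, for example to quantile regression (Zhu et al., 2018) or to a stable likelihood (Li et al., 2023; Tao et al., 2024). Those methods attain the rate $\sqrt n$ under their own assumptions, and we claim no efficiency gain over them.

The closest probabilistic results concern independent data. Griffin and Mason (1991) and Giné et al. (1997) characterized the asymptotic normality of Student's statistic. Hahn et al. (1990) studied self-normalized sums censored at an empirically chosen level. In our problem the likelihood imposes the censoring level, the data are dependent, and the fitted volatility shape can have a random limit. To our knowledge the question has not been studied.

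The answer involves the truncated moments
$$m(x)=\mathbb E(|\eta_t|\wedge x),\qquad V(x)=\mathbb E(|\eta_t|\wedge x)^2,$$
through two conditions, as $x\to\infty$:
$$m\{xV(x)\}=o(x), \tag{C}$$
$$m\{x^3/V(x)\}=o(x). \tag{N}$$

**Example 1.** Write $\bar G(x)=\mathbb P(|\eta_t|>x)$.

(i) Student's $t_\alpha$ and the symmetric $\alpha$-stable laws with $0<\alpha\le1$ all satisfy (N). They satisfy (C) exactly when $\alpha>2-\sqrt2\approx0.586$.

(ii) If $\bar G(x)=\exp\{-(\log x)^b\}$ for large $x$, with $0<b<1$, then (N) holds exactly when $b>1/2$.

(iii) There is a symmetric density with all moments of order below $2/3$ that satisfies (C) but not (N).

The article makes three contributions.

*First*, under Assumptions 1–3 below, the LQMLE of $\beta$ is consistent if and only if (C) holds. A moment of order $2-\sqrt2$ suffices, and no lower order does.

*Second*, under the further uniqueness Assumption 4, we find the joint limit law of all the estimators for regularly varying tails. Under the same assumptions, and with no regularity of the tail, (N) is necessary and sufficient for chi-squared limits of the location-block tests of all linear hypotheses on $\beta$.

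*Third*, we verify Assumption 4 for the DAR models of Section 3.2, although their limiting criterion is random and need not be convex.

Section 2 states the theory, Section 3 applies it and Section 4 concludes. Proofs are in the supplementary material.

**Notations.** We write $x\wedge y=\min(x,y)$ and $\mathcal F_t=\sigma(y_s:s\le t)$, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes a finite nonrandom constant that may change between lines. Convergence in probability and in distribution are written $\to_p$ and $\to_d$.

## 2 Methodology

### 2.1 Logistic QMLE with Asymptotics

We observe $y_1,\dots,y_n$ and the required presample values. Absorbing the true scale into $\eta_t$, we take the true value of $\theta=(\beta,c,\gamma)$ to be $(\beta_0,1,\gamma_0)$. With $f=F'$, put
$$\mathcal L_n(\theta)=\sum_{t=1}^n\big[-\log\{c\sigma_t(\gamma)\}+\log f\{e_t(\theta)\}\big],\qquad e_t(\theta)=\frac{y_t-\beta^\top X_t}{c\sigma_t(\gamma)}.$$
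The LQMLE $\hat\theta_n=(\hat\beta_n,\hat c_n,\hat\gamma_n)$ is any measurable maximizer over $\mathbb R^d\times(0,\infty)\times\Gamma$. Define
$$x_t=X_t/\sigma_t(\gamma_0),\qquad w_t(\gamma)=\sigma_t(\gamma_0)/\sigma_t(\gamma),\qquad M_a(\gamma)=\mathbb E\{w_t(\gamma)^a x_tx_t^\top\}.$$

**Assumption 1.** The $\eta_t$ are i.i.d. with a continuous symmetric distribution, $\mathbb E|\eta_t|=\infty$, and $\eta_t$ is independent of $\mathcal F_{t-1}$.

**Assumption 2.** The process $\{y_t\}$ is a strictly stationary and ergodic solution of (1).

**Assumption 3.** The set $\Gamma$ is a compact subset of a Euclidean space and contains $\gamma_0$. The matrix $\mathbb E(x_tx_t^\top)$ is nonsingular. Almost surely, $0<\|x_t\|\le C$ and $|\log w_t(\gamma)-\log w_t(\gamma')|\le C\|\gamma-\gamma'\|$ on $\Gamma$.

**Remark 2.1.** Wang et al. (2025) use a compact parameter space. We leave $c$ free, because under Assumption 1 the unrestricted estimate eventually exceeds any bound. Our model class is narrower than theirs. The location is linear, $\beta$ does not enter the volatility, and Assumption 3 excludes, for example, homoscedastic autoregressions.

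**Theorem 1.** *Let Assumptions 1–3 hold. Almost surely, $\hat\theta_n$ exists for all large $n$ and $\hat c_n\to\infty$. Moreover:*

*(i) $\hat\beta_n\to_p\beta_0$ if and only if (C) holds.*

*(ii) Condition (C) holds if $\mathbb E|\eta_t|^{2-\sqrt2}<\infty$. If $\bar G(x)\asymp x^{-\alpha}$ with $0<\alpha\le1$, it holds if and only if $\alpha>2-\sqrt2$.*

*(iii) If $\mathbb E|\eta_t|^\iota<\infty$ for some $\iota>2-\sqrt2$, then $\hat\beta_n\to\beta_0$ a.s.*

**Remark 2.2.** The exponent has a simple informal explanation. The score censors the innovations at about $\hat c_n$, which has order $n^{1/\alpha-1}$ when $\alpha<1$. A mean censored at this level has variance of order $n^{(2-\alpha)(1/\alpha-1)-1}$. This tends to zero when $\alpha^2-4\alpha+2<0$.

Limit distributions require one more assumption. Let $w_1^*,w_2^*,\dots$ be independent copies of the random function $w_t(\cdot)$. For $p_1\ge p_2\ge\dots\ge0$ with $p_0=1-\sum_{j\ge1}p_j\ge0$, put
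$$H_p(\gamma)=p_0\,\mathbb Ew_t(\gamma)+\sum_{j\ge1}p_jw_j^*(\gamma).$$

**Assumption 4.** For each such sequence $p$, the function $\log H_p(\gamma)-\mathbb E\log w_t(\gamma)$ almost surely has a unique minimizer on $\Gamma$.

Suppose that $\bar G$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$. Choose $\kappa_n$ with $n\bar G(\kappa_n)=1$. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process independent of the $w_j^*$. Define
$$\begin{aligned}
b_n&=\kappa_n/n, & \Pi(\gamma)&=\textstyle\sum_{j\ge1}T_j^{-1/\alpha}w_j^*(\gamma) &&\text{if }\alpha<1,\\
b_n&=m(\kappa_n), & \Pi(\gamma)&=\mathbb Ew_t(\gamma) &&\text{if }\alpha=1.
\end{aligned}$$
Let $\gamma_\infty$ minimize $\log\Pi(\gamma)-\mathbb E\log w_t(\gamma)$, and set
$$c_\infty=\Pi(\gamma_\infty),\qquad \delta_n=b_n\{\bar G(b_n)/n\}^{1/2},\qquad J_\alpha=\alpha\int_0^\infty\tanh^2(z/2)\,z^{-\alpha-1}dz.$$

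**Theorem 2.** *Let Assumptions 1–4 hold, with $\bar G$ regularly varying as above. Then*
$$\Big(\frac{\hat\beta_n-\beta_0}{\delta_n},\ \frac{\hat c_n}{b_n},\ \hat\gamma_n\Big)\to_d\big(\Omega^{1/2}Z_0,\ c_\infty,\ \gamma_\infty\big),$$
*where $Z_0\sim\mathcal N(0,I_d)$ is independent of $\Pi$ and*
$$\Omega=4J_\alpha\,c_\infty^{2-\alpha}\,M_2(\gamma_\infty)^{-1}M_{2+\alpha}(\gamma_\infty)M_2(\gamma_\infty)^{-1}.$$

**Remark 2.3.** For $\alpha=1$, Jensen's inequality gives $\gamma_\infty=\gamma_0$ and $c_\infty=1$. If $\alpha<1$ and $x^\alpha\bar G(x)$ has a finite positive limit, then $\delta_n$ is asymptotic to a multiple of $n^{(\alpha^2-4\alpha+2)/(2\alpha)}$. At $\alpha=2-\sqrt2$, therefore, $\hat\beta_n$ has a nondegenerate limit without any normalization.

### 2.2 Testing

Consider $H_0:R\beta_0=r$, where $R$ is $q\times d$ of rank $q$. Define
$$s_t(\theta)=\frac{[2F\{e_t(\theta)\}-1]X_t}{c\sigma_t(\gamma)},\qquad \mathcal A_n(\theta)=\frac1n\sum_{t=1}^n\frac{2f\{e_t(\theta)\}X_tX_t^\top}{c^2\sigma_t^2(\gamma)},$$
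together with $\mathcal B_n=n^{-1}\sum_ts_ts_t^\top$ and $\Sigma_n=\mathcal A_n^{-1}\mathcal B_n\mathcal A_n^{-1}$. Let $\tilde\theta_n$ maximize $\mathcal L_n$ subject to $R\beta=r$, and put $\tilde d_n=R\mathcal A_n(\tilde\theta_n)^{-1}n^{-1}\sum_ts_t(\tilde\theta_n)$. The Wald and Lagrange multiplier statistics are
$$\mathcal T_n^{\rm W}=n(R\hat\beta_n-r)^\top\{R\Sigma_n(\hat\theta_n)R^\top\}^{-1}(R\hat\beta_n-r),\qquad \mathcal T_n^{\rm LM}=n\,\tilde d_n^\top\{R\Sigma_n(\tilde\theta_n)R^\top\}^{-1}\tilde d_n.$$

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) If (N) holds, then under $H_0$ both statistics converge in distribution to $\chi^2(q)$.*

*(ii) If (N) fails, there is a true hypothesis with $q=1$ for which neither statistic converges in distribution to $\chi^2(1)$.*

*(iii) Condition (N) holds if $\mathbb E|\eta_t|^{2/3}<\infty$, and no moment of lower order implies it. It also holds whenever $\bar G$ is regularly varying with index in $[-1,0)$.*

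**Remark 2.4.** For model (1), the population matrices of Wang et al. (2025, Theorem 2) are block diagonal in $\beta$ and $(c,\gamma)$. Our statistics are theirs with the off-diagonal blocks set to zero. We make no claim about the versions that estimate those blocks. Neither statistic requires the tail index or the rate of convergence. By Example 1, consistency of $\hat\beta_n$ and correct calibration of the tests can each hold without the other.

## 3 Applications

### 3.1 Location Model

If $\Gamma=\{\gamma_0\}$, Assumption 4 is trivial. In particular, Assumptions 2–4 hold for independent observations $y_t=\beta_0+\eta_t$. The theorems then describe the ordinary logistic maximum likelihood estimator of location and scale. For standard Cauchy errors, Theorem 2 gives
$$\frac{\hat c_n}{\log n}\to_p\frac2\pi,\qquad \sqrt{\frac n{\log n}}\,(\hat\beta_n-\beta_0)\to_d\mathcal N\Big(0,\frac{16J_1}{\pi^2}\Big).$$

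### 3.2 DAR Model

The DAR$(p,q)$ model is
$$y_t=\phi_0+\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\Big(\alpha_0+\sum_{j=1}^q\alpha_jy_{t-j}^2\Big)^{1/2}. \tag{2}$$
It has the form (1) with $\beta=(\phi_0,\dots,\phi_p)^\top$, $c^2=\alpha_0$, $\gamma_j=\alpha_j/\alpha_0$ and $\sigma_t^2(\gamma)=1+\sum_j\gamma_jy_{t-j}^2$.

Stationarity is compatible with an infinite mean. For $p=q=1$, suppose that $\mathbb E\log^+|\eta_t|<\infty$ and $\mathbb E\log(|\phi_1|+\sqrt{\alpha_1}|\eta_t|)<0$. The recursion then contracts on average and has a causal stationary ergodic solution (Bougerol, 1993, Theorem 3.1).

**Theorem 4.** *Let model (2) satisfy Assumptions 1 and 2, with $q\ge\max(p,1)$. Suppose that $\eta_t$ has a density and that $\Gamma\subset(0,\infty)^q$ is compact, convex and contains $\gamma_0$. Then Assumptions 3 and 4 hold. If in addition $\bar G$ is regularly varying with index in $(-1,0)$ and $\gamma_0$ is interior to $\Gamma$, then $\gamma_\infty\ne\gamma_0$ a.s.*

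For example, take $t_\alpha$ innovations with $2-\sqrt2<\alpha<1$ and an interior $\gamma_0$. Every fitted volatility coefficient diverges, and the vector of their ratios is inconsistent. The autoregressive coefficients are nevertheless estimated consistently, and both tests have the correct asymptotic size.

## 4 Conclusion and Discussion

In the models studied here, inference on the location survives when the condition $\psi(\eta_t)=1$ cannot be met. Its exact limits are (C) for estimation and (N) for testing. The results are asymptotic, and we have not assessed their finite-sample accuracy. Two cases remain open: ARMA-GARCH models, in which location parameters enter the volatility, and models with unbounded standardized regressors.

## Supplementary Material

Assumptions 1–3 are in force in Sections S.1 and S.2.

### S.1 Technical Lemmas

Write $\xi_t=|\eta_t|$ and $\varepsilon_t=\operatorname{sgn}\eta_t$, and define
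$$\tau_n=\frac1n\sum_t\xi_t,\qquad N_n(x)=\sum_t(1\wedge\xi_t/x)^2,\qquad N_n=N_n(\tau_n),\qquad \Delta_n=\frac{\tau_n\sqrt{N_n}}n.$$
Then $N_n\ge1$ and $\Delta_n^2=n^{-2}\sum_t(\xi_t\wedge\tau_n)^2$. Since $\tau_n\to\infty$ a.s., we also have $\epsilon_n:=n^{-1}\sum_t(1\wedge\xi_t/\tau_n)\to0$ a.s.

**Lemma S.1.** *(i) $\Delta_n\to_p0$ if and only if (C) holds. (ii) $N_n\to_p\infty$ if and only if (N) holds.*

*Proof.* The variable $D=\sum_t\{1\wedge\xi_t/(nx)\}$ has mean $m(nx)/x$ and variance at most its mean. Also $\tau_n\ge xD$, and $\tau_n>x$ implies $D\ge1$. For $0<\delta\le1$, the Markov and Paley–Zygmund inequalities give
$$\mathbb P(\tau_n>x)\le\frac{m(nx)}x,\qquad\quad m(nx)\ge\delta x\ \Rightarrow\ \mathbb P\Big(\tau_n\ge\frac{\delta x}2\Big)\ge\frac\delta8. \tag{S.1}$$
Similarly, $N_n(x)$ has mean $\mu_n(x)=nV(x)/x^2$ and variance at most $\mu_n(x)$. Hence
$$\mathbb P\{N_n(x)<\mu_n(x)/2\}\le4/\mu_n(x). \tag{S.2}$$
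Note that $V$ is continuous and unbounded, $V(x)/x^2\to0$, and $m(Lx)\le Lm(x)$ for $L\ge1$.

(i) Assume (C). Fix $a\in(0,1)$ and choose $x=x(n)\to\infty$ with $V(x)=an$. By (S.1), $\mathbb P(\tau_n>x)\le m\{xV(x)\}/(ax)\to0$. On $\{\tau_n\le x\}$, $\Delta_n^2$ is at most $n^{-2}\sum_t(\xi_t\wedge x)^2$, which has mean $a$. As $a$ is arbitrary, $\Delta_n\to_p0$.

Conversely, suppose $m\{xV(x)\}\ge\delta x$ along some sequence $x\to\infty$, and take $n=\lceil V(x)\rceil$. With probability at least $\delta/8$ we have $\tau_n\ge\delta x/2$, and then
$$\Delta_n^2\ge(\delta x/2n)^2\max\{1,N_n(x)\}.$$
The maximum is at least $\delta\mu_n(x)/64$ outside an event of probability at most $\delta/16$. This is trivial if $\mu_n(x)\le64/\delta$, and follows from (S.2) otherwise. Since $(x/n)^2\mu_n(x)=V(x)/n\to1$, $\Delta_n$ does not tend to zero in probability.

(ii) Assume (N). Fix $L\ge1$ and choose $x\to\infty$ with $\mu_n(x)=L$. Then $\mathbb P(\tau_n>x)\le Lm\{x^3/V(x)\}/x\to0$. By (S.2), $\limsup\mathbb P(N_n<L/2)\le4/L$.

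Conversely, suppose $m\{x^3/V(x)\}\ge\delta x$ along some sequence $x\to\infty$. Take $n=\lceil x^2/V(x)\rceil$, so that $\mu_n(x)\le2$. On $\{\tau_n\ge\delta x/2\}$ we have $N_n\le4\delta^{-2}N_n(x)$. By (S.1) and Markov's inequality, $\mathbb P(N_n\le128\delta^{-3})\ge\delta/16$. ∎

**Rescaling.** Let $\rho=-\log f$. Then $\rho(x)=|x|+2\log(1+e^{-|x|})$, $\rho'(x)=\tanh(x/2)$ and $\rho''=2f$. Put
$$z_t=\eta_t/\tau_n,\quad u=(\beta-\beta_0)/\tau_n,\quad k=\tau_n/c,\quad\lambda=(k,\gamma),\quad v_t(\lambda)=kw_t(\gamma).$$
Up to a term free of the parameters, $-\mathcal L_n/n$ equals
$$Q_n(u,\lambda)=\frac1n\sum_t\big[-\log v_t(\lambda)+\rho\{v_t(\lambda)(z_t-u^\top x_t)\}\big].$$
Let $\Lambda=[C_0^{-1},C_0]\times\Gamma$, where $C_0$ is a sufficiently large constant. In particular, $C_0^{-1}\le w_t\le C_0$.

By the Arzelà–Ascoli theorem, $W_t=(x_t,w_t(\cdot))$ takes values in a compact metric space under the uniform metric. By the ergodic theorem, its empirical measure converges a.s. to its law $P_W$ in the bounded Lipschitz distance $d_{BL}$. Averages of functions of $W_t$ therefore converge uniformly over bounded Lipschitz classes.

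Let $\mathcal O_n$ be the $\sigma$-field generated by the order statistics of $\xi_1,\dots,\xi_n$. Let $\zeta_1>\dots>\zeta_n$ be the ordered $|z_t|$, and define $j(t)$ by $|z_t|=\zeta_{j(t)}$. Set
$$p_j=\frac{\zeta_j}n,\qquad a_j=\frac{1\wedge\zeta_j}{\sqrt{N_n}},\qquad g_j(v)=\frac{v\rho'(v\zeta_j)}{1\wedge\zeta_j}.$$
Then $\sum_jp_j=\sum_ja_j^2=1$ and $\max_ja_j=a_1=N_n^{-1/2}$. On any compact subset of $(0,\infty)$, each $g_j$ lies in $[C^{-1},C]$ and is $C$-Lipschitz, with $C$ independent of $\zeta_j$. Define
$$Z_n(\lambda)=\sum_t\varepsilon_ta_{j(t)}g_{j(t)}\{v_t(\lambda)\}x_t,\qquad B_n(\lambda)=\sum_ta_{j(t)}^2g_{j(t)}^2\{v_t(\lambda)\}x_tx_t^\top,$$
$$H_n(\gamma)=\sum_tp_{j(t)}w_t(\gamma),\qquad A(\lambda)=\tfrac12k^2M_2(\gamma),\qquad Q(H,\lambda)=kH(\gamma)-\log k-\mathbb E\log w_t(\gamma).$$

The processes $B_n$ and $H_n$ are uniformly bounded and Lipschitz. Given $\xi_1,\dots,\xi_n$, the signs are i.i.d. and $Z_n(\lambda)$ is a sum of martingale differences. By Azuma's inequality, $Z_n(\lambda)$ and $Z_n(\lambda)-Z_n(\lambda')$ are sub-Gaussian with parameters $C$ and $C\|\lambda-\lambda'\|$.

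For such a process on a compact Euclidean set, chaining gives a sub-Gaussian supremum and a vanishing expected modulus of continuity, with bounds depending only on $C$ and the set (van der Vaart and Wellner, 1996, Section 2.2). Thus $(Z_n,B_n,H_n)$ is tight in the uniform topology, and
$$\mathbb P\big(\sup\nolimits_\Lambda\|Z_n\|>x\big)\le Ce^{-x^2/C}. \tag{S.3}$$

**Lemma S.2.** *Almost surely, for large $n$, the LQMLE exists, its rescaled nuisance parameter $\hat\lambda$ lies in $\Lambda$, and*
$$\hat\beta_n-\beta_0=\Delta_n\{A(\hat\lambda)+o(1)\}^{-1}Z_n(\hat\lambda), \tag{S.4}$$
$$Q(H_n,\hat\lambda)\le\min\nolimits_\Lambda Q(H_n,\cdot)+o(1). \tag{S.5}$$
*Under $H_0$, the restricted estimator $\tilde\lambda$ also exists in $\Lambda$ and satisfies (S.5). Both test statistics then have the form*
$$\{RA^{-1}Z_n+o_p(1)\}^\top\{RA^{-1}B_nA^{-1}R^\top+o_p(1)\}^{-1}\{RA^{-1}Z_n+o_p(1)\}, \tag{S.6}$$
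*evaluated at $\hat\lambda$ for $\mathcal T_n^{\rm W}$ and at $\tilde\lambda$ for $\mathcal T_n^{\rm LM}$.*

*Proof.* We treat both estimators together, with $u$ ranging over $\mathbb R^d$ or $\ker R$. Since $|a-b|\ge|a|+|b|-2(|a|\wedge|b|)$, almost surely for large $n$ and all $u$,
$$\frac1n\sum_t|z_t-u^\top x_t|\ge1+C^{-1}\|u\|-C(1+\|u\|)\epsilon_n.$$
As $\rho(x)\ge|x|$, it follows that $Q_n(u,\lambda)\ge-\log k-C+C^{-1}k(1+\|u\|)$. On the other hand, $Q_n\{0,(1,\gamma_0)\}\le1+\log4$. So minimizers exist, and all of them lie in $\{\|u\|\le C\}\times\Lambda$ if $C_0$ is large enough.

On this set, the Hessian in $u$ is
$$A_n(u,\lambda)=\frac1n\sum_tv_t^2\rho''(v_tu^\top x_t)x_tx_t^\top+O(\epsilon_n),$$
which is eventually at least $C^{-1}I_d$. The gradient at $u=0$ is $-n^{-1}\sqrt{N_n}Z_n(\lambda)$, and its norm is at most $C\epsilon_n$. Hence
$$\nabla_uQ_n(u,\lambda)=-\frac{\sqrt{N_n}}nZ_n(\lambda)+\Big\{\int_0^1A_n(su,\lambda)\,ds\Big\}u. \tag{S.7}$$
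At either minimizer $u^\top\nabla_uQ_n=0$, so $\|u\|\le Cn^{-1}\sqrt{N_n}\|Z_n(\lambda)\|\le C\epsilon_n$. Both $A_n(u,\lambda)$ and the integral in (S.7) are therefore $A(\lambda)+o(1)$. This proves (S.4).

Next, $|\rho(x)-\log4-|x||\le2(1\wedge|x|)$. Thus $Q_n(u,\lambda)=\log4+Q(H_n,\lambda)+O(\|u\|)+o(1)$ uniformly on $\Lambda$, which gives (S.5).

Finally, moving $u$ from $0$ to its estimate changes the vectors $N_n^{-1/2}v_tx_t\rho'\{v_t(z_t-u^\top x_t)\}$ by a total squared norm of at most $Cn\|u\|^2/N_n=O_p(1/n)$. At either estimator we obtain
$$\Sigma_n/n=\Delta_n^2\{A^{-1}B_nA^{-1}+o_p(1)\}.$$
By (S.7) and $R\tilde u=0$, we also have $\tilde d_n=\Delta_n\{RA^{-1}Z_n+o_p(1)\}$ at $\tilde\lambda$. Together with (S.4), this proves (S.6). ∎

The estimator $\hat\lambda$ need not converge to a constant, and it depends on the signs that drive $Z_n$. The next lemma removes this dependence using only ergodicity. It is in the spirit of the principle of conditioning (Jakubowski, 1986).

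Let $W_j^*=(x_j^*,w_j^*)$ be i.i.d. with law $P_W$, and let $\varepsilon_j^*$ be i.i.d. symmetric signs. Take the two sequences independent of each other and of the data. Define $Z_n^*,B_n^*,H_n^*$ by replacing $(\varepsilon_t,W_t)$ with $(\varepsilon_{j(t)}^*,W_{j(t)}^*)$. For a tight sequence of $\mathcal O_n$-measurable vectors $U_n$, put
$$\Xi_n=(U_n,Z_n,B_n,H_n),\qquad\Xi_n^*=(U_n,Z_n^*,B_n^*,H_n^*).$$
The starred sequence is tight for the same reasons as the original one. Write $\mathcal H_n=\mathcal O_n\vee\sigma(W_1^*,W_2^*,\dots)$.

**Lemma S.3.** *Every subsequence has a further subsequence along which $\Xi_n$ and $\Xi_n^*$ converge in distribution to the same limit $\Xi=(U,Z,B,H)$.*

*Proof.* Let $L_n$ be a fixed finite linear combination of values of $(Z_n,B_n,H_n)$, and let $L_n^*$ be its starred version. By tightness, it suffices to show that $\mathbb E(e^{iL_n}-e^{iL_n^*}\mid\mathcal O_n)\to0$ in $L^1$.

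Put $q_j=a_j^2+p_j$, so that $\sum_jq_j=2$. We can write $L_n=\sum_t\Phi_t$, where
$$\Phi_t=\varepsilon_ta_{j(t)}\varphi_{1,j(t)}(W_t)+q_{j(t)}\varphi_{2,j(t)}(W_t).$$
The functions $\varphi_{1,j},\varphi_{2,j}$ are $\mathcal O_n$-measurable, with bounded Lipschitz norm at most $C$. Define
$$\chi_j=\cos(a_j\varphi_{1,j})e^{iq_j\varphi_{2,j}},\qquad\bar\chi_j=\int\chi_j\,dP_W,\qquad D_j=\chi_j-\bar\chi_j.$$
Then $|\bar\chi_j|\le1$, $|\bar\chi_j-1|+\|D_j\|_{BL}\le Cq_j$, and $\mathbb E(e^{iL_n^*}\mid\mathcal O_n)=\prod_j\bar\chi_j$.

Let $\mathcal G_t$ be generated by $\mathcal F_0$, $\mathcal O_n$ and $\{j(s),\varepsilon_s:1\le s\le t\}$. Both $W_t$ and the set $\mathcal J_t=\{j(t),\dots,j(n)\}$ are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the rank $j(t)$ is uniform on $\mathcal J_t$ and $\varepsilon_t$ is an independent symmetric sign.

Put $I_t=\exp(i\sum_{s\le t}\Phi_s)\prod_{j\in\mathcal J_{t+1}}\bar\chi_j$. Then $I_0=\prod_j\bar\chi_j$, $I_n=e^{iL_n}$, and
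$$\mathbb E(I_t-I_{t-1}\mid\mathcal G_{t-1})=\sum_j\pi_{jt}D_j(W_t),\qquad \pi_{jt}=\frac{1(j\in\mathcal J_t)}{n-t+1}\,e^{i\sum_{s<t}\Phi_s}\prod_{l\in\mathcal J_t\setminus\{j\}}\bar\chi_l.$$
It remains to show that $\sum_t\sum_j\pi_{jt}D_j(W_t)\to0$ in $L^1$.

Fix $\delta\in(0,1)$ and an integer $L$. Divide the times $t\le(1-\delta)n$ into consecutive complete blocks of length $L$. Since $\mathbb E(|\pi_{jt}|\mid\mathcal O_n)\le1/n$, the times outside these blocks contribute at most $C(\delta+L/n)$.

Within a block, $|\pi_{jt}|\le1/(\delta n)$ and
$$|\pi_{j,t+1}-\pi_{jt}|\le\frac C{\delta^2n}\big[1\{j(t)=j\}+n^{-1}+a_{j(t)}+p_{j(t)}\big].$$
Given $\mathcal O_n$, the rank $j(t)$ is uniform on $\{1,\dots,n\}$, and $\sum_ja_j\le\sqrt n$. The right side therefore has conditional mean at most $C\delta^{-2}n^{-3/2}$. Replacing each $\pi_{jt}$ by its value at the start of its block costs at most $CL\delta^{-2}n^{-1/2}$ in $L^1$.

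After this replacement, a block contributes at most $CL(\delta n)^{-1}d_{BL}(\hat P,P_W)$, where $\hat P$ is the empirical measure of the $W_t$ in that block. By stationarity, the expected total is at most
$$C\delta^{-1}\,\mathbb E\,d_{BL}\Big(L^{-1}\sum_{t=1}^L\delta_{W_t},\,P_W\Big).$$
Let $n\to\infty$, then $L\to\infty$, and finally $\delta\to0$. ∎

Let $\lambda_n^*$ be an $\mathcal H_n$-measurable minimizer of $Q(H_n^*,\cdot)$ on $\Lambda$. Then
$$Z_n^*(\lambda_n^*)=\sum_j\varepsilon_j^*h_j,\qquad B_n^*(\lambda_n^*)=\sum_jh_jh_j^\top, \tag{S.8}$$
where each $h_j$ is $\mathcal H_n$-measurable and equals $a_jx_j^*$ times a factor in $[C^{-1},C]$.

**Lemma S.4.** *Let Assumption 4 hold, and take a subsequence as in Lemma S.3.*

*(i) Almost surely, $Q(H,\cdot)$ has a unique minimizer $\lambda_H$. The pairs $(\Xi_n,\hat\lambda)$, $(\Xi_n^*,\lambda_n^*)$ and, under $H_0$, $(\Xi_n,\tilde\lambda)$ converge in distribution to $(\Xi,\lambda_H)$.*

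*(ii) If $N_n\to_p\infty$, then $B(\lambda_H)$ is a.s. positive definite, and $Z(\lambda_H)\sim\mathcal N\{0,B(\lambda_H)\}$ given $(U,B,H)$.*

*Proof.* (i) We have $H_n^*=\mathbb Ew_t+\sum_jp_j(w_j^*-\mathbb Ew_t)$. At each $\gamma$, the terms with $j>L$ have total conditional variance at most $C\sum_{j>L}p_j^2\le C/L$. Pass to a further subsequence along which $(p_j)_{j\ge1}$ converges in law in $[0,1]^{\mathbb N}$. It follows that $H$ has the law of $H_p$, for a random $p$ independent of the $w_j^*$.

The minimum of $Q(H,\cdot)$ over $k$ is attained only at $k=1/H(\gamma)$. Its value is $1+\log H(\gamma)-\mathbb E\log w_t(\gamma)$, so Assumption 4 gives uniqueness. The three pairs are tight. By (S.5) or the definition of $\lambda_n^*$, the last coordinate of any limit minimizes $Q(H,\cdot)$.

(ii) Given $\mathcal O_n$, the matrix $\sum_ja_j^2x_j^*x_j^{*\top}$ has mean $\mathbb E(x_tx_t^\top)$ and entrywise variance at most $C/N_n$. By (S.8), this gives positive definiteness. For a fixed vector $s$,
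$$\mathbb E\{e^{is^\top Z_n^*(\lambda_n^*)}\mid\mathcal H_n\}=\prod_j\cos(s^\top h_j)=e^{-s^\top B_n^*(\lambda_n^*)s/2}+O(N_n^{-1}).$$
Multiply by a bounded continuous function of $(U_n,B_n^*,H_n^*)$, take expectations and pass to the limit. ∎

The next lemma is a uniform version of a familiar lower bound for sums of random signs; compare Montgomery-Smith (1990).

**Lemma S.5.** *Let $d_1,\dots,d_n\ge0$ satisfy $\sum_jd_j^2=1$, and let $\varphi_j:\Lambda\to[C_1^{-1},C_1]$ be $C_1$-Lipschitz. Then*
$$\mathbb P\Big\{\inf_\Lambda\sum_j\varepsilon_j^*d_j\varphi_j\ge\frac1{2C_1}\Big\}\ge C^{-1},$$
*where $C$ depends only on $C_1$ and $\Lambda$.*

*Proof.* For $L>1$, change the measure so that the signs are independent with means $\mu_j=1\wedge Ld_j$. The likelihood ratio has second moment $\prod_j(1+\mu_j^2)\le e^{L^2}$. With $b^2=\sum_{j:\mu_j<1}d_j^2$,
$$\sum_j\mu_jd_j\ge1+(L-1)b^2\ge\tfrac12+b\sqrt{2(L-1)}.$$
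Under the new measure, Hoeffding's inequality and chaining give
$$\mathbb E\sup_\Lambda\Big|\sum_j(\varepsilon_j^*-\mu_j)d_j\varphi_j\Big|\le C_2b,$$
with $C_2$ depending only on $C_1$ and $\Lambda$. Choose $L$ so that $\sqrt{2(L-1)}\ge2C_1C_2$. The event in the lemma then has probability at least $1/2$ under the new measure. By the Cauchy–Schwarz inequality, its original probability is at least $e^{-L^2}/4$. ∎

### S.2 Proofs of Theorems 1–3

**Proof of Theorem 1.** Lemma S.2 gives existence, and $\hat c_n\ge\tau_n/C_0\to\infty$.

(i) Sufficiency follows from (S.3), (S.4) and Lemma S.1.

If (C) fails, there is $\delta\in(0,1)$ with $\mathbb P(\Delta_n\ge\delta)\ge\delta$ along a subsequence. Take $U_n=1\wedge\Delta_n$ and fix a unit vector $e$. Given $\mathcal O_n$, the variable $\sum_ja_j^2(e^\top x_j^*)^2$ is bounded by $C$ and has mean $\mathbb E(e^\top x_t)^2>0$. It therefore exceeds half its mean with conditional probability at least $C^{-1}$.

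On that event, apply Lemma S.5 given $\mathcal H_n$, with $d_j$ proportional to $a_j|e^\top x_j^*|$ and the sign of $e^\top x_j^*$ absorbed into $\varepsilon_j^*$. This gives
$$\mathbb P\big(U_n\ge\delta,\ \inf\nolimits_\Lambda\|Z_n^*\|\ge C^{-1}\big)\ge\delta/C.$$
By Lemma S.3 and the portmanteau theorem, along a further subsequence,
$$\liminf\mathbb P\big\{U_n>\delta/2,\ \inf\nolimits_\Lambda\|Z_n\|>(2C)^{-1}\big\}>0.$$
By (S.4), $\hat\beta_n$ is not consistent.

(ii) Suppose that $\mathbb E\xi_t^\iota<\infty$ with $0<\iota<1$. Then $V(x)=O(x^{2-\iota})$, and dominated convergence gives $m(x)=o(x^{1-\iota})$. Hence $m\{xV(x)\}=o\{x^{(3-\iota)(1-\iota)}\}$, and this exponent equals one at $\iota=2-\sqrt2$.

If $\bar G(x)\asymp x^{-\alpha}$ with $\alpha<1$, then $m(x)\asymp x^{1-\alpha}$ and $V(x)\asymp x^{2-\alpha}$. Thus $m\{xV(x)\}/x\asymp x^{\alpha^2-4\alpha+2}$. The case $\alpha=1$ is covered by the moment condition.

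(iii) Necessarily $\iota<1$. Almost surely $\sum_t\xi_t^\iota=O(n)$, so $\tau_n\le n^{-1}(\sum_t\xi_t^\iota)^{1/\iota}=O(n^{1/\iota-1})$. Therefore
$$\Delta_n^2\le n^{-2}\tau_n^{2-\iota}\sum_t\xi_t^\iota=O\{n^{(\iota^2-4\iota+2)/\iota}\},$$
and the exponent is negative. By (S.3) and the Borel–Cantelli lemma, $\sup_\Lambda\|Z_n\|=O(\sqrt{\log n})$ a.s. Now use (S.4). ∎

**Proof of Theorem 2.** We use two classical facts about regularly varying tails.

- For $\alpha<1$, the decreasingly ordered $\xi_t/\kappa_n$ converge in law, jointly with their sum, to $(T_j^{-1/\alpha})_{j\ge1}$ and $S=\sum_jT_j^{-1/\alpha}$ (LePage et al., 1981).
- For $\alpha=1$, $\sum_t\xi_t-nm(\kappa_n)=O_p(\kappa_n)$ by truncation, and $nm(\kappa_n)/\kappa_n\to\infty$ by Karamata's theorem. Hence $\tau_n/b_n\to_pS:=1$ and $p_1\to_p0$.

In both cases, the truncation in the proof of Lemma S.4 gives $(\tau_n/b_n,H_n^*)\to_d(S,\Pi/S)$.

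Put $\ell_n=n\bar G(b_n)$. Since $b_n\to\infty$ and $b_n/\kappa_n\to0$, we have $\ell_n\to\infty$. Karamata's theorem and Chebyshev's inequality give $N_n(xb_n)/\ell_n\to_p2x^{-\alpha}/(2-\alpha)$ for each $x>0$. By monotonicity in $x$, $N_n/\ell_n$ is tight and $N_n\to_p\infty$. Take $U_n=(\tau_n/b_n,N_n/\ell_n)$.

With $\xi_{(j)}=\tau_n\zeta_j$, define
$$\mathcal D_n(x,\gamma)=\frac1{\ell_n}\sum_jw_j^*(\gamma)^2\,\rho'\Big\{\frac{w_j^*(\gamma)\xi_{(j)}}{xb_n}\Big\}^2x_j^*x_j^{*\top}.$$
This has the law of a normalized i.i.d. sum. By regular variation, $\mathbb E\rho'(\xi_t/y)^2\sim J_\alpha\bar G(y)$ as $y\to\infty$. The uniform convergence theorem then gives $\mathbb E\mathcal D_n(x,\gamma)\to J_\alpha x^{-\alpha}M_{2+\alpha}(\gamma)$, and the entries have variance $O(\ell_n^{-1})$. On compact subsets of $(0,\infty)\times\Gamma$, the Lipschitz constant of $\mathcal D_n$ is at most $CN_n(b_n)/\ell_n=O_p(1)$. The convergence in probability is therefore locally uniform.

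By definition and by (S.4),
$$\frac{N_n}{\ell_n}B_n^*(\lambda)=k^2\mathcal D_n\Big(\frac{\tau_n}{kb_n},\gamma\Big),\qquad \frac{\hat\beta_n-\beta_0}{\delta_n}=\frac{\tau_n}{b_n}\sqrt{\frac{N_n}{\ell_n}}\,A(\hat\lambda)^{-1}Z_n(\hat\lambda)+o_p(1).$$
Apply Lemma S.4. In every subsequential limit, $\lambda_H=(k,\gamma_\infty)$ with $k=S/c_\infty$, so $\hat c_n/b_n$ has limit $c_\infty$. The limit of $(\hat\beta_n-\beta_0)/\delta_n$ is conditionally centered normal, with covariance
$$S^2\cdot4k^{-4}\cdot k^2J_\alpha c_\infty^{-\alpha}\,M_2^{-1}M_{2+\alpha}M_2^{-1}=\Omega,$$
where the matrices are evaluated at $\gamma_\infty$. This joint law does not depend on the subsequence. ∎

**Proof of Theorem 3.** (i) Lemma S.1 gives $N_n\to_p\infty$. By (S.6) and Lemma S.4, every subsequence has a further subsequence along which both statistics converge to $\chi^2(q)$.

(ii) We condition on everything except the signs, as in Efron (1969) and Griffin and Mason (1991). By Lemma S.1, there is a constant $L$ with $\mathbb P(N_n\le L)\ge1/L$ along a subsequence. Pass to a further subsequence on which Lemma S.4 applies and $(\Xi_n^*,\lambda_n^*,h_1)\to_d(\Xi,\lambda_H,h_\infty)$.

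Since $\|h_1\|\ge C^{-1}N_n^{-1/2}\|x_1^*\|$, we have $\mathbb P(h_\infty\ne0)>0$. Markov's inequality, applied to $\sum_ja_j^21(\|x_j^*\|^2<\delta)$, gives
$$\mathbb P\Big(\sum_ja_j^2\|x_j^*\|^2<\delta/2\Big)\le2\,\mathbb P(\|x_t\|^2<\delta).$$
The right side vanishes as $\delta\to0$, so $B(\lambda_H)\ne0$ a.s.

Evaluate $A$, $B$ and $Z$ at $\lambda_H$. By Fubini's theorem, Lebesgue-almost every $e\in\mathbb R^d$ satisfies
$$e^\top A^{-1}BA^{-1}e>0\ \text{a.s.},\qquad\mathbb P(e^\top A^{-1}h_\infty\ne0)>0.$$
Fix such an $e$, and take $R=e^\top$ and $r=e^\top\beta_0$. By (S.6), both statistics converge along the subsequence to $\mathsf t^2$, where
$$\mathsf t=e^\top A^{-1}Z/(e^\top A^{-1}BA^{-1}e)^{1/2}.$$

By (S.8), $\mathsf t$ is also the limit in law of sums $\sum_j\varepsilon_j^*d_j$ with $\mathcal H_n$-measurable coefficients and $\sum_jd_j^2=1$. The coefficient $d_1$ converges in law to a variable $d_\infty$ that is nonzero with positive probability. Since $\log\cos x\le-x^2/2-x^4/12$ for $|x|\le1$,
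$$\mathbb E\cos\mathsf t=\lim\mathbb E\prod_j\cos d_j\le e^{-1/2}\,\mathbb Ee^{-d_\infty^4/12}<e^{-1/2}.$$
The cosine is even, so $\mathsf t^2$ is not $\chi^2(1)$.

(iii) If $\mathbb E\xi_t^{2/3}<\infty$, then $m(x)=o(x^{1/3})$. Since $V$ is increasing, (N) follows. This covers regularly varying tails with $\alpha=1$. For $0<\alpha<1$, the function $m\{x^3/V(x)\}/x$ is regularly varying with index $(1+\alpha)(1-\alpha)-1=-\alpha^2$, so it tends to zero.

For sharpness, put $L_j=2^{j!}$ and $\pi_j=L_{j-1}L_j^{-2/3}$. For $j\ge3$, let $\xi_t$ be uniform on $[L_j,2L_j]$ with probability $\pi_j$. With the remaining probability, let it be uniform on $[0,1]$. For every $0<\iota<2/3$,
$$\mathbb E\xi_t^\iota\le1+2\sum_jL_j^{\iota-2/3+1/j}<\infty.$$
At $x=L_j^{1/3}L_{j-1}$, with $j$ large, $V(x)\le4L_{j-1}^2+2\pi_jx^2\le3L_{j-1}^3$. Thus
$$m\{x^3/V(x)\}\ge m(L_j/3)\ge\pi_jL_j/3=x/3,$$
and (N) fails. ∎

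Parts (i) and (iii) of Example 1 follow from the calculations above. In part (ii), $\bar G$ is slowly varying, so $m(x)\sim x\bar G(x)$ and $V(x)\sim x^2\bar G(x)$. Hence
$$\frac{m\{x^3/V(x)\}}x\sim\frac{\bar G\{x/\bar G(x)\}}{\bar G(x)}=\exp\big[-\{b+o(1)\}(\log x)^{2b-1}\big],$$
which tends to zero exactly when $b>1/2$.

### S.3 Verification of Assumptions for the DAR Model

The following inequality will exclude two distinct global minimizers.

**Lemma S.6.** *Let $0<r_1<1$ and $r_0=r_1^{3/2}$. Let $Y>r_0$ be a bounded nonconstant random variable with $\mathbb E\log Y=0$, and put $\mu=\mathbb EY^2$. Define $K(y)=y^2-\mu-b(1-1/y)$, with $b$ chosen so that $K(r_1)=0$. Then*
$$\mathbb E\big\{(Y^2-r_0^2)^{1/2}K(Y)\big\}>0.$$

*Proof.* By Jensen's inequality $\mu>1$, so $b>0$. Define $\Psi(y)=y^2-\mu-b_0\log y$, with $b_0>0$ chosen so that $\Psi(r_0)=0$. Then $\mathbb E\Psi(Y)=0$. Both $K$ and $\Psi$ are strictly convex, negative at $1$, and tend to infinity as $y\to\infty$. Each has exactly one further positive zero, denoted $r_K>1$ and $r_\Psi>1$.

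We first show that $r_K<r_\Psi$. Write $r_1=e^{-a}$ and $r_\Psi=e^s$. Let $E(x)=x/(e^x-1)$, which is strictly convex on $\mathbb R$. The equations $\Psi(r_0)=\Psi(r_\Psi)=K(r_1)=0$ give
$$e^{-3a}=\tfrac12b_0E(3a+2s),\qquad b=\tfrac32b_0E(a)-e^{-3a},\qquad K(r_\Psi)=b_0s-b(1-e^{-s}).$$
Consequently,
$$\frac{K(r_\Psi)}{1-e^{-s}}=\frac{b_0}2\{2E(-s)+E(3a+2s)-3E(a)\}>0,$$
because $a=\frac23(-s)+\frac13(3a+2s)$. Thus $r_K<r_\Psi$.

Next, factor the two functions as
$$yK(y)=(y-r_1)(y-r_K)(y+r_1+r_K),\qquad\Psi(y)=(y-r_0)(y-r_\Psi)D(y).$$
The second divided difference
$$D(y)=1+b_0\int_0^\infty\frac{dx}{(x+r_0)(x+r_\Psi)(x+y)}$$
is positive and decreasing. For $y>r_0$, put
$$\varphi(y)=\frac{(y^2-r_0^2)^{1/2}}y\cdot\frac{y-r_1}{y-r_0}\cdot\frac{y+r_1+r_K}{D(y)}.$$
This function is negative on $(r_0,r_1)$. On $[r_1,\infty)$ it is a product of three nonnegative increasing functions. Hence $\varphi(r_K)>0$ and $\{\varphi(y)-\varphi(r_K)\}(y-r_K)\ge0$ for all $y>r_0$. It follows that
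$$\begin{aligned}
(y^2-r_0^2)^{1/2}K(y)&=(y-r_0)D(y)\,\varphi(y)(y-r_K)\\
&\ge(y-r_0)D(y)\,\varphi(r_K)(y-r_K)>\varphi(r_K)\Psi(y).
\end{aligned}$$
Set $y=Y$ and take expectations. ∎

**Proof of Theorem 4.** The vector $(y_{t-1},\dots,y_{t-q})$ has a density, so $\mathbb E(x_tx_t^\top)$ is nonsingular. The intercept makes $x_t$ nonzero, and $q\ge p$ makes it bounded. Also $|\partial\log\sigma_t/\partial\gamma_j|\le1/(2\gamma_j)$. This verifies Assumption 3.

For Assumption 4, let $P$ be the law of $\omega=(1,y_{t-1}^2,\dots,y_{t-q}^2)^\top$, and let $\omega_1,\omega_2,\dots$ be independent copies. Put $\vartheta_0=(1,\gamma_0^\top)^\top$. For $\vartheta$ in the convex cone $\{a(1,\gamma^\top)^\top:a>0,\gamma\in\Gamma\}$, define
$$w_\vartheta(\omega)=(\vartheta_0^\top\omega/\vartheta^\top\omega)^{1/2},\qquad\nu=p_0P+\sum_{j\ge1}p_j\delta_{\omega_j}.$$
Writing $\nu(\cdot)$ and $P(\cdot)$ for integrals, the criterion is $\log\nu(w_\vartheta)-P(\log w_\vartheta)$. It is unchanged when $\vartheta$ is rescaled. We may therefore normalize by $P(\log w_\vartheta)=0$ and minimize $\nu(w_\vartheta)$ over the resulting compact set.

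If $p_0=1$, Jensen's inequality shows that $\vartheta_0$ is the only minimizer. Assume from now on that $p_1>0$.

*Step 1: all minimizers have the same gradient at each atom.* This is an envelope argument; Cox (2020) uses a related device. As a function of the last $q$ coordinates of $\omega_j$, the minimum value is locally Lipschitz. By the theorems of Rademacher and Fubini, it is a.s. differentiable at the realized point, for every $j$.

At such a point its gradient equals $p_j\nabla w_\vartheta(\omega_j)$ for every minimizer $\vartheta$. Since $w_\vartheta$ is homogeneous of degree zero in $\omega$, Euler's identity extends the equality of these gradients to the first coordinate. The full gradient is
$$\nabla w_\vartheta(\omega)=\frac{w_\vartheta\vartheta_0-w_\vartheta^3\vartheta}{2\vartheta_0^\top\omega}.$$

*Step 2: the structure of a tie.* Suppose that $\vartheta_1\ne\vartheta_2$ are normalized minimizers. They are linearly independent. At an atom with $p_j>0$, put $t_i=w_{\vartheta_i}(\omega_j)$. Step 1 gives
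$$(t_1-t_2)\vartheta_0=t_1^3\vartheta_1-t_2^3\vartheta_2. \tag{S.9}$$
By linear independence, $t_1\ne t_2$ and the ratio $r_1=t_2/t_1$ is the same at all atoms. Label the minimizers so that $r_1<1$.

Put $Y=w_{\vartheta_2}/w_{\vartheta_1}$. This function is bounded, is nonconstant under $P$, satisfies $P(\log Y)=0$, and equals $r_1$ at every atom. Taking the inner product of (S.9) with an arbitrary $\omega$ gives
$$Y^2-r_1^3=(t_1-t_2)t_1^{-3}\,w_{\vartheta_2}^2. \tag{S.10}$$

*Step 3: contradiction.* Equality of the two minimum values gives
$$\nu\{w_{\vartheta_2}(1-1/Y)\}=0.$$
The integrand is negative at the atoms, so $p_0>0$.

For $s\ge0$, the vector $\vartheta_2+s\vartheta_1$ lies in the cone, and $w_{\vartheta_2+s\vartheta_1}=w_{\vartheta_2}(1+sY^2)^{-1/2}$. The right derivative of the criterion at $s=0$ is nonnegative. With $\mu=P(Y^2)$, this says that
$$\nu\{w_{\vartheta_2}(Y^2-\mu)\}\le0.$$

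For the function $K$ of Lemma S.6, the last two displays give $\nu\{w_{\vartheta_2}K(Y)\}\le0$. The atoms contribute nothing because $K(r_1)=0$, so $P\{w_{\vartheta_2}K(Y)\}\le0$. By (S.10), $w_{\vartheta_2}$ is a positive multiple of $(Y^2-r_1^3)^{1/2}$. This contradicts Lemma S.6 and proves Assumption 4.

For the last assertion, let $p_j=T_j^{-1/\alpha}/S$. Let $\dot w$ denote the derivative of $w(\gamma)$ in its first coordinate at $\gamma_0$. The corresponding derivative of the limiting criterion is $\sum_jp_j(\dot w_j^*-\mathbb E\dot w_t)$. The variable $\dot w_t=-y_{t-1}^2/\{2\sigma_t^2(\gamma_0)\}$ has no atoms, and $p_1>0$. The derivative is therefore nonzero a.s., so the interior point $\gamma_0$ is a.s. not the minimizer. ∎

## References

Berkes, I. and Horváth, L. (2004). The efficiency of the estimators of the parameters in GARCH processes. *Ann. Statist.* 32.

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31.

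Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* 48.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* 25.

Griffin, P. S. and Mason, D. M. (1991). On the asymptotic normality of self-normalized sums. *Math. Proc. Cambridge Philos. Soc.* 109.

Hahn, M. G., Kuelbs, J. and Weiner, D. C. (1990). The asymptotic joint distribution of self-normalized censored sums and sums of squares. *Ann. Probab.* 18.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica* 71.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* 14.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* 9.

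Li, D., Tao, Y., Yang, Y. and Zhang, R. (2023). Maximum likelihood estimation for α-stable double autoregressive models. *J. Econometrics* 236.

Mikosch, T. and Straumann, D. (2006). Stable limits of martingale transforms with application to the estimation of GARCH parameters. *Ann. Statist.* 34.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

Tao, Y., Gong, H. and Li, D. (2024). Asymmetric GARCH modelling without moment conditions. arXiv:2410.00574.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Z., Qiao, X., Li, D. and Tong, H. (2025). On a new robust method of inference for general time series models. arXiv:2503.08655.

Wooldridge, J. M. (2020). On the consistency of the logistic quasi-MLE under conditional symmetry. *Econom. Lett.* 194.

Zhu, Q., Zheng, Y. and Li, G. (2018). Linear double autoregression. *J. Econometrics* 207.
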